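\documentclass[10pt,letterpaper]{article}
\usepackage{amsmath,amssymb,amsthm,enumerate}
\usepackage[margin=1.15in]{geometry}
\newtheorem{thm}{Theorem}[section]
\newtheorem{cor}[thm]{Corollary}
\newtheorem{lem}[thm]{Lemma}
\newcommand{\E}{\mathbb{E}}
\newcommand{\PP}{\mathbb{P}}
\newcommand{\R}{\mathbb{R}}
\newcommand{\Lc}{\mathcal{L}}
\newcommand{\Fc}{\mathcal{F}}
\newcommand{\ind}{\mathbf{1}}
\newcommand{\eps}{\varepsilon}
\newcommand{\tmix}{t_{\rm mix}}
\DeclareMathOperator{\sech}{sech}
\DeclareMathOperator{\gap}{gap}
\DeclareMathOperator{\diag}{diag}

\begin{document}

\title{Gibbs Sampling at Low Temperatures with Random Couplings\\ and the de Almeida--Thouless Line}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
The Gibbs sampler (Glauber dynamics) is analyzed for the Sherrington--Kirkpatrick model with $N$ spins, inverse temperature $\beta$ and external field $h$. We show that it mixes in $O(N\log N)$ updates, from every starting point, whenever the de Almeida--Thouless parameter is below an absolute constant. Such mixing fails when the parameter exceeds one. This determines the threshold for optimal mixing at low temperature: it is $h=\beta\sqrt{2\log\beta}\,(1+O(1/\log\beta))$, which agrees with the de Almeida--Thouless line to that accuracy. Earlier guarantees gave polynomial time, with a field larger by a constant factor for a specially designed sampler and by a power of $\beta$ for the Gibbs sampler. The result extends to non-constant fields. As a consequence, configurations with exactly $k$ negative spins can be sampled in polynomial time for $k$ up to order $N/(\beta\sqrt{\log\beta})$.
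\end{abstract}

\section{Introduction}\label{sec:intro}

Consider the distribution
\begin{equation}\label{model}
\pi(x)=\frac1{Z_N}\exp\Big\{\sum_{i<j}J_{ij}x_ix_j+\sum_i h_ix_i\Big\},\qquad x\in\{-1,1\}^N,
\end{equation}
where $J$ is symmetric with zero diagonal, the $J_{ij}$ for $i<j$ are independent $N(0,\beta^2/N)$, and the $h_i$ are deterministic. This is a fully connected Boltzmann machine with random weights, known as the Sherrington--Kirkpatrick (SK) model \cite{sk}. Learning and inference in Boltzmann machines rely on Gibbs sampling, and (\ref{model}) is the standard average-case test of when such sampling is fast. The main case is that of a constant field, $h_i=h>0$. A large field makes the negative spins sparse, and methods developed for this regime also apply to Bayesian variable selection \cite{kstz}.

For a constant field there is a natural candidate for the boundary of fast sampling. Let $Z$ be standard normal, and let $q$ be the solution in $[0,1]$ of $q=\E\tanh^2(h+\beta\sqrt q\,Z)$, which is unique for $h>0$ \cite[Proposition 1.3.8]{tal}. The de Almeida--Thouless (AT) parameter \cite{at} is
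\begin{equation}\label{alpha}
\alpha(\beta,h)=\beta^2\,\E\sech^4(h+\beta\sqrt q\,Z).
\end{equation}
The model is in its spin glass phase when $\alpha>1$. The field $h_{AT}(\beta)=\sup\{h:\alpha(\beta,h)>1\}$ grows like $\beta\sqrt{2\log\beta}$. It has been open whether, at low temperature, the Gibbs sampler is fast for fields close to $h_{AT}$, or even for fields of that order.

We answer this question. The sampler mixes in $O(N\log N)$ updates as soon as $\alpha$ is below an absolute constant $\alpha_0$, whatever the temperature. Since $\alpha$ has Gaussian decay in $h/\beta$, this places the threshold within a factor $1+O(1/\log\beta)$ of $h_{AT}$. We do not obtain $\alpha_0=1$, so the exact threshold at a fixed temperature is not determined here.

The rest of this section describes the sampler and earlier work. Subsection \ref{sub:const} states the results for a constant field, and Subsection \ref{sub:gen} those for general fields and for fixed magnetization. Proofs are in Sections \ref{sec:pfconst}, \ref{sec:pfgen} and \ref{sec:pflem}, with some calculations left to the appendices.

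\subsection{The Gibbs sampler}

The local field at site $i$ is $\ell_i(x)=h_i+(Jx)_i$. Given the other spins, $x_i$ has mean $m_i(x)=\tanh\ell_i(x)$ and variance $v_i(x)=\sech^2\ell_i(x)$ under $\pi$. The sampler $(X_t)$ runs as follows.
\begin{itemize}
\item Start from any configuration, and give each site an independent Poisson clock of rate one.
\item When the clock at $i$ rings, redraw $x_i\in\{-1,1\}$ with mean $m_i(x)$.
\end{itemize}
Running for time $t$ thus costs $Nt$ updates on average. Write $x^j$ for $x$ with its $j$th sign reversed, and let $\partial_jf(x)=x_j(f(x)-f(x^j))/2$, which does not depend on $x_j$. The generator is
\begin{equation}\label{gen}
\Lc f(x)=\sum_j c_j(x)\big(f(x^j)-f(x)\big)=\sum_j\big(m_j(x)-x_j\big)\partial_jf(x),\qquad c_j(x)=\frac{1-x_jm_j(x)}2 .
\end{equation}
With $P_t=e^{t\Lc}$, define
$$\Delta(t)=\max_{x,y}\|P_t(x,\cdot)-P_t(y,\cdot)\|_{TV},\qquad \tmix=\inf\{t:\Delta(t)\le1/4\}.$$
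The function $\Delta$ is submultiplicative and bounds the distance to $\pi$ from every start. Let $\gap$ be the spectral gap of $-\Lc$. The oscillation of an eigenfunction shows that $e^{-t\gap}\le\Delta(t)$, and hence $\tmix\ge1/\gap$.

\textit{Notation:} We write $\|\cdot\|$ for the Euclidean and spectral norms, and $\|\cdot\|_F$ for the Frobenius norm. The constants $C,C_1,C_2$ are absolute. The inverse temperature is fixed as $N$ grows, and ``$N$ large'' means that $N$ exceeds a number depending only on $\beta$.

\subsection{Related work}

Most guarantees for (\ref{model}) concern high temperature. Building on Bauerschmidt and Bodineau \cite{bb}, Eldan, Koehler and Zeitouni \cite{ekz} proved a spectral gap for $\beta<1/4$, and Anari et al.\ \cite{ajkpv} obtained mixing in $O(N\log N)$ updates in that range. The range was later extended to about $0.295$ \cite{akv} and to $\beta<1/2$ \cite{wang}. At zero field, samplers based on stochastic localization reach $\beta<1$ in Wasserstein distance \cite{ams,cel}. In the other direction, Sellke \cite{sellke} showed that the Gibbs sampler is exponentially slow at zero field when $\beta$ is large. Our results add nothing at zero field. Their content is for large $\beta$.

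Two recent papers treat large $\beta$ in a strong field, and they are the closest to this one. Bandeira, El Alaoui and R\"odder \cite{bar} proved that for every $\beta$ there is a field, independent of $N$, at which the Gibbs sampler mixes in polynomial time. The field they need exceeds $h_{AT}$ by a power of $\beta$. Kumar, Sarkar, Tian and Zhu \cite{kstz} gave a polynomial-time sampler for configurations with a prescribed number $k\le c_\beta N$ of minority spins, under arbitrary fields. Combining it with annealing, they sample from (\ref{model}) at fields within a constant factor of $h_{AT}$. We replace this factor by $1+O(1/\log\beta)$, use only the plain Gibbs sampler, and obtain $O(N\log N)$ updates.

The static picture is better understood. Toninelli \cite{ton} proved that the replica symmetric formula for the free energy fails when $\alpha>1$, and our negative result is a routine consequence of his theorem. For the validity of the formula on the other side of the line, see \cite{jt,lop}. Those results are not used here.

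Several ingredients of our proof are classical. Local maxima of the SK energy were counted in expectation by Tanaka and Edwards \cite{te} and Bray and Moore \cite{bm}. That a quadratic count of small local fields is the borderline for stability goes back to Palmer and Pond \cite{pp}. Conditioning the couplings on a matrix-vector product is the device used by Bolthausen \cite{bolt}. Proving contraction only after a burn-in period is due to Dyer and Frieze \cite{df}, and differentiating the semigroup of a spin system is standard \cite[Chapter I]{lig}. What we add is a bound on the interactions among undecided spins that loses no factor of $\log\beta$, and a gradient estimate that remains valid while the set of undecided spins changes with time.

\section{Results}\label{sec:results}

We first explain informally the scale that governs the problem. For a constant field, put
\begin{equation}\label{kappa}
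\kappa=\beta\exp\{-h^2/(2\beta^2)\}.
\end{equation}
Call a spin undecided if its local field is of order one. For a fixed $x$ the local fields are roughly $N(h,\beta^2)$, so for large $\beta$ about $\kappa N/\beta^2$ spins are undecided. A fixed $n\times n$ block of $J$ has norm about $2\beta\sqrt{n/N}$. The undecided spins should therefore interact with strength about $\sqrt\kappa$, and one hopes for fast mixing when $\kappa$ is a small constant.

There are two obstacles. First, the undecided set depends on $J$, and a union bound over all sets of its size costs a factor $\log\beta$. Second, the set moves as the sampler runs. One cannot simply replace it by the set of negative spins. These form a fraction of about $e^{-h^2/(2\beta^2)}$ of the sites, up to logarithmic factors, and blocks of that size have small norm only when $h$ is at least about $\sqrt2\,h_{AT}$.

\subsection{Mixing in a constant field}\label{sub:const}

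\begin{thm}\label{thm:const}
There is an absolute constant $\alpha_0>0$ such that the following holds for all $\beta>0$ and all constant fields $h>0$.
\begin{enumerate}[(a)]
\item If $\alpha(\beta,h)\le\alpha_0$ and $N$ is large, then with probability at least $1-\exp(-N^{1/4})$ over $J$,
\begin{equation}\label{main}
\Delta(t)\le N^2e^{-3t/4}\qquad\mbox{for all } t\ge0 .
\end{equation}
In particular, $\gap\ge3/4$ and $\tmix\le3\log N$.
\item If $\alpha(\beta,h)>1$, there is $c=c(\beta,h)>0$ such that $\PP(\tmix\ge cN)\ge c$ for infinitely many $N$.
\end{enumerate}
\end{thm}

In part (a) the sampler needs $3N\log N$ updates on average. This is within a factor of three of the number needed to visit every site, and the factor does not deteriorate as the temperature falls.

Let $h_{\rm mix}(\beta)$ be the supremum of those $h>0$ for which $\PP(\tmix\le3\log N)$ does not tend to one as $N\to\infty$. The two parts of the theorem locate this threshold.

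\begin{cor}\label{cor:threshold}
For all sufficiently large $\beta$,
$$\beta\sqrt{2\log\beta-C}\ \le\ h_{AT}(\beta)\ \le\ h_{\rm mix}(\beta)\ \le\ \beta\sqrt{2\log\beta+C}.$$
Hence $h_{\rm mix}/h_{AT}=1+O(1/\log\beta)$. The same holds if $3\log N$ in the definition of $h_{\rm mix}$ is replaced by any larger sequence that is $o(N)$.
\end{cor}

\subsection{More general results with arbitrary fields}\label{sub:gen}

Part (a) follows from a criterion that allows the $h_i$ to have different sizes and signs. Define
\begin{equation}\label{Theta}
\Theta=\sup_{u\ge1}\ \frac{\beta^2}{u^2N}\sum_{i=1}^N\PP\big(|h_i+\beta Z|\le u\big).
\end{equation}
Notice that $\Theta\le\beta^2$ always. The following is our main theorem.

\begin{thm}\label{thm:gen}
There is an absolute constant $\delta_0>0$ such that, if $\Theta\le\delta_0$ and $N$ is large, then (\ref{main}) holds with probability at least $1-\exp(-N^{1/4})$.
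\end{thm}

The required size of $N$ does not depend on the $h_i$. No lower bound on $\min_i|h_i|$ is needed, and a fraction of order $\beta^{-2}$ of the fields may vanish.

\subsubsection{Sampling at fixed magnetization}

Let $n_-(x)$ be the number of negative spins of $x$. For a constant field, let $\pi^{(k)}$ be $\pi$ conditioned on $n_-(x)=k$. This distribution does not depend on $h$.

\begin{cor}\label{cor:slice}
There are absolute constants $c_0,\beta_1>0$ such that, for $\beta\ge\beta_1$, the following holds with probability tending to one. For every integer $0\le k\le c_0N/(\beta\sqrt{\log\beta})$ and every $\omega\in(0,1)$, one can sample from $\pi^{(k)}$ within total variation distance $\omega$, using an expected number of Gibbs updates that is polynomial in $N$ and $\log(1/\omega)$.
\end{cor}

The fraction $1/(\beta\sqrt{\log\beta})$ is of the order of $\PP(h_{AT}+\beta Z<0)$, the predicted fraction of negative spins on the AT line. At this sparsity the $k\times k$ blocks of $J$ have norm at least $\beta^{1/2-o(1)}$. Unlike the corresponding result of \cite{kstz}, the corollary is restricted to constant fields.

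\section{Proof of results in Subsection \ref{sub:const}}\label{sec:pfconst}

In this section we take Theorem \ref{thm:gen} as given. The following lemma, proved in Appendix \ref{app:calc}, relates $\Theta$ and $\alpha$ to $\kappa$.

\begin{lem}\label{lem:calc}
There are absolute constants $\kappa_0\in(0,1)$ and $\beta_0$ such that, for constant fields $h>0$:
\begin{enumerate}[(i)]
\item if $\kappa\le\kappa_0$, then $\Theta\le\delta_0$;
\item if $\kappa\ge\kappa_0$ and $\beta\ge\beta_0$, then $\alpha\ge\kappa/12$.
\end{enumerate}
\end{lem}

\begin{proof}[Proof of Theorem \ref{thm:const}]
For part (a), it suffices to show that $\alpha$ is bounded away from zero on the set $\{\kappa>\kappa_0\}$. A small enough $\alpha_0$ then forces $\kappa\le\kappa_0$, and Lemma \ref{lem:calc}(i) and Theorem \ref{thm:gen} apply. For $\beta\ge\beta_0$ the lower bound is Lemma \ref{lem:calc}(ii). Otherwise $\kappa_0<\beta<\beta_0$ and $h\le\beta_0\sqrt{2\log(\beta_0/\kappa_0)}$. The right side of (\ref{alpha}) is then bounded below, uniformly over $q\in[0,1]$.

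We turn to part (b). Let $\langle\cdot\rangle$ denote the average over independent draws $x,x'$ from $\pi$. Put $R=x^Tx'/N$, $Q=\langle R\rangle\in[0,1]$ and $V=\langle(R-Q)^2\rangle$. Define
$$\mathrm{RS}(r)=\E\log2\cosh(h+\beta\sqrt r\,Z)+\beta^2(1-r)^2/4 .$$
Its derivative is $(\beta^2/2)\big(r-\E\tanh^2(h+\beta\sqrt r\,Z)\big)$, so its minimum over $[0,1]$ is at $q$. Write $\phi_N(\beta)=\E\log Z_N$. Toninelli's theorem \cite{ton} states that
\begin{equation}\label{toninelli}
\alpha(\beta,h)>1\quad\mbox{implies}\quad\lim_N\phi_N(\beta)/N<\mathrm{RS}(q).
\end{equation}
We show by the cavity method \cite{ass} that (\ref{toninelli}) rules out $\E V\to0$. The next lemma is proved in Appendix \ref{app:cavity}.

\begin{lem}\label{lem:cavity}
Fix $J$. Let $\zeta(x)$ be a centered Gaussian process with covariance $k(R)$, where $k(r)=ar$ or $k(r)=ar^2$ and $0\le a\le\beta^2$. Let $\psi(z)$ be $e^z$ or $2\cosh(h+z)$. Then
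$$\E_\zeta\log\langle\psi(\zeta)\rangle=\frac{k(1)-k(Q)}2+\E_\zeta\log\psi(\langle\zeta\rangle)+O(V^{1/4}),$$
with an implied constant depending only on $\beta$ and $h$.
\end{lem}

Let $\beta'=\beta\sqrt{1+1/N}$, and set
$$a_N=\phi_{N+1}(\beta')-\phi_N(\beta),\qquad b_{N+1}=\phi_{N+1}(\beta')-\phi_{N+1}(\beta).$$
With $N+1$ spins at $\beta'$, the couplings have variance $\beta^2/N$. Summing out the last spin gives $a_N=\E\log\langle2\cosh(h+\zeta)\rangle$ in the $N$-spin system, with $k(r)=\beta^2r$. Passing from $\beta$ to $\beta'$ amounts to adding independent Gaussian couplings. Adding a centered Gaussian constant as well, which does not affect the expectation, gives $b_{N+1}=\E\log\langle e^\zeta\rangle$ in the $(N+1)$-spin system, with $k(r)=\beta^2(1+1/N)r^2/2$. Both sequences are bounded.

Suppose that $\E V\to0$. In the formula for $a_N$, the variable $\langle\zeta\rangle$ is $N(0,\beta^2Q)$ given $J$. Lemma \ref{lem:cavity} therefore gives
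$$a_N-b_N=\E\Big[\log2\cosh(h+\beta\sqrt Q\,Z)+\frac{\beta^2(1-Q)}2-\frac{\beta^2(1-Q^2)}4\Big]+o(1)=\E\,\mathrm{RS}(Q)+o(1).$$
Since $\phi_{N+1}(\beta)-\phi_N(\beta)=a_N-b_{N+1}$, summation yields $\lim\phi_N(\beta)/N\ge\mathrm{RS}(q)$. This contradicts (\ref{toninelli}). As $V\le1$, it follows that for some $c>0$ one has $\PP(V\ge3c)\ge c$ for infinitely many $N$.

Finally, let $\mu$ and $\Sigma$ be the mean and covariance of $\pi$. Then
$$V=(\mathrm{tr}\,\Sigma^2+2\mu^T\Sigma\mu)/N^2\le3\|\Sigma\|/N.$$
The Dirichlet form of $x\mapsto a^Tx$ is $\sum_ia_i^2\langle v_i\rangle\le\|a\|^2$, so $\|\Sigma\|\le1/\gap\le\tmix$. Thus $V\ge3c$ implies $\tmix\ge cN$.
\end{proof}

\begin{proof}[Proof of Corollary \ref{cor:threshold}]
At $h=\beta\sqrt{2\log(\beta/13)}$ one has $\kappa=13$, so $\alpha>1$ by Lemma \ref{lem:calc}(ii). This gives the first inequality. The second follows from Theorem \ref{thm:const}(b). For the third, every $h\ge\beta\sqrt{2\log(\beta/\kappa_0)}$ has $\kappa\le\kappa_0$, so Lemma \ref{lem:calc}(i) and Theorem \ref{thm:gen} apply.
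\end{proof}

\section{Proof of results in Subsection \ref{sub:gen}}\label{sec:pfgen}

\begin{proof}[Proof of Theorem \ref{thm:gen}]
Let $\eps_0\le1$ be a small absolute constant, chosen below, and take $\delta_0=\eps_0^2/16$. Put
$$\eps=\min\{\eps_0,4\beta\},\qquad M=\eps^2N/\beta^2 .$$
Then $M\le16N$, the ratio $M/N$ depends only on $\beta$, and $\beta\sqrt{M/N}=\eps$. Since $\Theta\le\min\{\delta_0,\beta^2\}=\eps^2/16$,
\begin{equation}\label{smallball}
\sum_i\PP(|h_i+\beta Z|\le u)\le Mu^2/16\qquad\mbox{for all } u\ge1 .
\end{equation}

By a \emph{weight vector} we mean a permutation $w$ of $(\sqrt{r/M}:1\le r\le N)$. Given $w$ and a set of sites $F$, let $\Psi(F)=\sum_{i\in F}w_i$. Let $D_F$ be the diagonal matrix whose $i$th entry is $1$ for $i\in F$ and $e^{-w_i/2}$ otherwise. Write $x_F$ for the vector that equals $x$ on $F$ and is zero elsewhere, and $J_i$ for the $i$th column of $J$.

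All use of the randomness of $J$ is confined to the following lemma. It and the next two lemmas are proved in Section \ref{sec:pflem}.

\begin{lem}\label{lem:ground}
Let $x^*$ maximize $\pi$. There is an absolute constant $C_1$, not depending on $\eps_0$, such that for $N$ large the following holds with probability at least $1-\exp(-N^{1/4})$. One has $\max_{i,j}|J_{ij}|\le N^{-1/3}$, and there is a weight vector $w$ for which:
\begin{enumerate}[(i)]
\item $x_i^*\ell_i(x^*)\ge w_i-3$ for all $i$;
\item $|(x^*_{F'})^TJx^*_F|\le C_1\eps\,\big(M+\Psi(F)+\Psi(F')\big)$ for all sets $F,F'$;
\item $\|D_FJD_F\|\le C_1\eps$ and $\max_i\|D_FJ_i\|\le C_1\eps$ whenever $\Psi(F)\le30^3M$;
\item if the field is constant and $\nu=\PP(h+\beta Z<0)$ is at least $10M/N$, then $n_-(x^*)>\nu N/2$.
\end{enumerate}
\end{lem}

Part (iv) is needed only for Corollary \ref{cor:slice}. From now on $J$ is fixed and has these properties. For a configuration $x$, let $F(x)=\{i:x_i\ne x_i^*\}$ and $\Psi(x)=\Psi(F(x))$. Then $\ell(x)=\ell(x^*)-2Jx^*_{F(x)}$. The sites whose local field has lost much of its margin form the set
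$$T(x)=\big\{i:\ x_i^*\,(Jx^*_{F(x)})_i>w_i/4\big\}.$$
Summing over $i\in T(x)$ and using (ii) gives $\Psi(T(x))\le4C_1\eps\,\big(M+\Psi(x)+\Psi(T(x))\big)$. We require $C_1\eps_0\le1/20$. Together with (i), this yields, for every $x$,
\begin{equation}\label{Tbound}
\Psi(T(x))\le\frac{M+\Psi(x)}4,\qquad\mbox{and}\qquad x_i^*\ell_i(x)\ge\frac{w_i}2-3\quad\mbox{for } i\notin T(x).
\end{equation}
Write $D(x)=D_{T(x)}$. This matrix will be used to weight gradients at the point $x$.

We next derive the equation satisfied by the gradient. For each $i$, let $\Lc_i$ be the generator (\ref{gen}) with $m_j(x)$ replaced by $m_j(x^i)$, so that its flip rates are $c^{(i)}_j(x)=(1-x_jm_j(x^i))/2$. Let $\E_x$ and $\E^{(i)}_x$ denote expectation for the chains generated by $\Lc$ and $\Lc_i$, started at $x$. Let $A(x)$ be the matrix with entries $A_{ij}(x)=\partial_im_j(x)$, whose diagonal is zero.

Apply $\partial_i$ to (\ref{gen}). The term $j=i$ gives $-\partial_if$. For the other terms, use the product rule $\partial_i(g_1g_2)(x)=g_1(x^i)\partial_ig_2(x)+g_2(x)\partial_ig_1(x)$. The result is
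$$\partial_i\Lc f=\Lc_i\partial_if-\partial_if+(A\nabla f)_i ,$$
where $\nabla f=(\partial_jf)_j$. Fix $f$ with $|f|\le1$ and let $f_t=P_tf$, so that $|\partial_if_t|\le1$. By variation of constants,
\begin{equation}\label{duhamel}
\partial_if_t(x)=e^{-t}\,\E_x^{(i)}\partial_if(X_t)+\int_0^te^{-s}\,\E^{(i)}_x\big[(A\nabla f_{t-s})_i(X_s)\big]\,ds .
\end{equation}

Put $S=10^4M$ and $\Omega_r=\{x:\Psi(x)\le rS\}$, and let $\tau$ be the first time the chain is outside $\Omega_4$. Define
$$\theta=\min\{(M/N)^2,(M/N)^{1/2}\},\qquad\lambda=\theta S,\qquad U(x)=\exp\{\theta(\Psi(x)-2S)\}.$$
Notice that $\lambda/N$ is positive and depends only on $\beta$. The following lemma says that the sampler reaches a neighborhood of $x^*$ in bounded time and then stays near it.

\begin{lem}\label{lem:confine}
For $N$ large, the following hold.
\begin{enumerate}[(i)]
\item $\E_xU(X_s)\le U(x)+1$ for all $x$ and $s$.
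\item For $x\in\Omega_3$ and each $i$, the chain generated by $\Lc_i$ and started at $x$ has $\tau\le N$ with probability at most $2e^{-\lambda}$.
\item There is $t_0$, depending only on $\beta$, such that $P_{t_0}(x,\Omega_2)\ge1-3e^{-\lambda}$ for all $x$.
\end{enumerate}
\end{lem}

In this neighborhood the interactions are weak. It is important that the first bound below holds for every \emph{pair} of points, since this lets us use a different weighting at each time.

\begin{lem}\label{lem:weak}
There is an absolute constant $C_2$, not depending on $\eps_0$, such that for $N$ large, all $x,y\in\Omega_4$ and all $i$,
$$\|D(x)A(y)D(y)^{-1}\|\le C_2\eps\qquad\mbox{and}\qquad\chi_i(y):=\sum_j\frac{\big(c_j^{(i)}(y)-c_j(y)\big)^2}{c_j(y)}\le C_2\eps .$$
\end{lem}

We now fix $\eps_0$ so that also $C_2\eps_0\le1/40$. Equation (\ref{duhamel}) uses a different chain for each coordinate, so a spectral norm bound cannot be applied to it directly. We first bring all coordinates under one measure.

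The likelihood ratio of the $\Lc_i$ chain with respect to the $\Lc$ chain on $[0,s]$ is
$$\Lambda_i=\prod_{(r,j)}\frac{c_j^{(i)}(X_{r-})}{c_j(X_{r-})}\ \exp\Big\{-\int_0^s\sum_j\big(c_j^{(i)}-c_j\big)(X_r)\,dr\Big\},$$
where the product runs over the times $r\le s$ and sites $j$ of the flips. Squaring gives $\Lambda_i^2=\Lambda_i'\exp\{\int_0^s\chi_i(X_r)\,dr\}$, where $\Lambda_i'$ is the likelihood ratio for the rates $(c_j^{(i)})^2/c_j$ and so has mean one. By Lemma \ref{lem:weak}, $\E_x[\Lambda_i^2\ind\{\tau>s\}]\le e^{s/5}$.

Let $g$ be any $\R^N$-valued function of the configuration, let $x\in\Omega_3$, and let $s\le N$. Apply the Cauchy--Schwarz inequality to each coordinate on $\{\tau>s\}$, and Lemma \ref{lem:confine}(ii) on the complement. This gives
\begin{equation}\label{change}
\Big(\sum_i\big[\E_x^{(i)}g_i(X_s)\big]^2\Big)^{1/2}\le e^{s/10}\Big(\E_x\big[\|g(X_s)\|^2\ind\{\tau>s\}\big]\Big)^{1/2}+2\sqrt N e^{-\lambda}\max_{i,y}|g_i(y)| .
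\end{equation}

Define
$$\Phi(t)=\max_x\frac{\|D(x)\nabla f_t(x)\|}{\sqrt{1+U(x)}} .$$
For $x\notin\Omega_3$ one has $U(x)>e^\lambda$, so the ratio is at most $\sqrt Ne^{-\lambda/2}$. For $x\in\Omega_3$, multiply (\ref{duhamel}) by $D_{ii}(x)$ and use (\ref{change}) with $g(y)=D(x)A(y)\nabla f_{t-s}(y)$. Since $|A_{ij}|\le1$, one has $|g_i|\le N$. For $y\in\Omega_4$, Lemma \ref{lem:weak} gives
$$\|g(y)\|\le\tfrac1{40}\,\Phi(t-s)\sqrt{1+U(y)}.$$
Further, $\E_x[1+U(X_s)]\le2(1+U(x))$ by Lemma \ref{lem:confine}(i). Combining the two cases, for $t\le N$,
$$\Phi(t)\le\sqrt Ne^{-t}+\frac1{20}\int_0^te^{-9s/10}\,\Phi(t-s)\,ds+2N^{3/2}e^{-\lambda/2}.$$
For $t\le\sqrt N$ and $N$ large, the last term is at most $\sqrt Ne^{-t}$. The finite number $\Phi^*=\sup_{t\le\sqrt N}e^{4t/5}\Phi(t)$ therefore satisfies $\Phi^*\le2\sqrt N+\Phi^*/2$. Hence
\begin{equation}\label{decay}
\Phi(t)\le4\sqrt N\,e^{-4t/5}\qquad\mbox{for } t\le\sqrt N .
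\end{equation}

It remains to pass from gradients to total variation. Below, $C_\beta$ denotes constants that depend only on $\beta$. On $\Omega_2$ one has $U\le1$, and the diagonal entries of $D(x)$ are at least $\exp\{-\frac12\sqrt{N/M}\}$. Thus (\ref{decay}) gives $|\partial_if_t(x)|\le C_\beta\sqrt Ne^{-4t/5}$ there. Correcting the spins in $F(x)$ one at a time joins any $x\in\Omega_2$ to $x^*$ by a path of length at most $N$ inside $\Omega_2$. With Lemma \ref{lem:confine}(iii), it follows that for every $x$ in the cube and $t\le\sqrt N$,
$$|f_{t_0+t}(x)-f_t(x^*)|\le C_\beta N^{3/2}e^{-4t/5}+6e^{-\lambda}.$$
Since $f$ was arbitrary, $\Delta(t)\le C_\beta N^{3/2}e^{-4t/5}$ for $t\le\sqrt N$, the case $t\le t_0$ being trivial. For $N$ large this implies (\ref{main}) for $t\le\sqrt N$, and also $\Delta(\sqrt N)\le e^{-3\sqrt N/4}$. Submultiplicativity extends (\ref{main}) to all $t$.
\end{proof}

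\begin{proof}[Proof of Corollary \ref{cor:slice}]
Let $h_0=\beta\sqrt{2\log(\beta/\kappa_0)}$ and $H=\{h_0+j/N:0\le j\le N^2\}$. Write $\pi_h$ for (\ref{model}) with constant field $h$. By Lemma \ref{lem:calc}(i) and a union bound, with probability tending to one the conclusions of Lemma \ref{lem:ground}, and hence (\ref{main}), hold for all $h\in H$.

Consider first $h=h_0$. The usual lower bound on the Gaussian tail gives $\nu\ge4c_0/(\beta\sqrt{\log\beta})$ for an absolute $c_0>0$. Since $M\le N/\beta^2$, one has $1800M\le\nu N/4$ when $\beta_1$ is large enough. Points of $\Omega_2$ differ from $x^*$ in at most $1800M$ sites, by (\ref{count}) below with $L=30$. By Lemma \ref{lem:ground}(iv), they have more than $\nu N/4\ge k$ negative spins. Lemma \ref{lem:confine}(iii) and stationarity now give $\pi_{h_0}(n_->k)\ge1/2$. At the largest $h\in H$ every local field exceeds $N-N^{2/3}$, so $\pi_h(n_->k)<1/2$.

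The probabilities of an event at neighboring points of $H$ differ by a factor of at most $e^2$. Thus some $h\in H$ has both $\pi_h(n_->k)\ge1/2$ and $\pi_h(n_-\le k)\ge e^{-2}/2$. The chain can leave $\{n_-\le k\}$ only from $\{n_-=k\}$, and at rate at most $N$. The Dirichlet form of $\ind\{n_-\le k\}$ is therefore at most $N\pi_h(n_-=k)$. As $\gap\ge3/4$,
$$\pi_h(n_-=k)\ge\frac{3e^{-2}}{16N}\ge\frac1{40N}.$$

A trial consists of drawing $h$ uniformly from $H$, running the sampler for time $t$, and accepting if $n_-=k$. With exact draws from $\pi_h$, a trial would be accepted with probability at least $1/(80N^3)$, and an accepted draw would have law $\pi^{(k)}$. Make $n=\lceil80N^3\log(2/\omega)\rceil$ trials with $t=\frac43\log(2nN^2/\omega)$. Output the first accepted draw, or an arbitrary point if there is none. Replacing the runs by exact draws costs at most $n\Delta(t)\le\omega/2$ in total variation, and all exact trials fail with probability at most $\omega/2$.
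\end{proof}

\section{Proof of results from Section \ref{sec:pfgen}}\label{sec:pflem}

We begin with some counting. For any weight vector and any $L>0$,
\begin{equation}\label{wsum}
\sum_ie^{-w_i/L}\le\int_0^\infty e^{-\sqrt{r/M}/L}\,dr=2ML^2 .
\end{equation}
Let $\Fc_L=\{F:\Psi(F)\le ML^3\}$. Then
\begin{equation}\label{count}
|F|\le2ML^2\quad\mbox{for } F\in\Fc_L,\qquad\mbox{and}\qquad|\Fc_L|\le e^{3ML^2}.
\end{equation}
The first bound follows from $\Psi(F)\ge\frac23|F|^{3/2}M^{-1/2}$. The second follows from $|\Fc_L|\le e^{ML^2}\prod_i(1+e^{-w_i/L})$ and (\ref{wsum}). The entropy of $\Fc_L$ is thus bounded by a constant multiple of the bound on the size of its members. This is why no factor $\log\beta$ appears below.

\begin{proof}[Proof of Lemma \ref{lem:ground}]
Let $G$ be $J$ with independent $N(0,2\beta^2/N)$ entries placed on the diagonal, so that the law of $G$ is orthogonally invariant. We work on the event
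\begin{equation}\label{basic}
\|G\|\le17\beta,\qquad\max_{i,j}|G_{ij}|\le N^{-1/3}.
\end{equation}
By Lemma \ref{lem:chevet} with $D=D'=I$ and $t^2=6M\le96N$, and a union bound over the entries, it fails with probability at most $2e^{-3M}+2N^2\exp\{-N^{1/3}/(4\beta^2)\}$. We take $N$ large enough that $N^{-1/3}\le\eps$.

Define the margins $a_i(x)=x_i(h_i+(Gx)_i)=x_i\ell_i(x)+G_{ii}$. Call $x$ \emph{stable} if $a_i(x)\ge-1$ for all $i$. No single flip increases $\pi(x^*)$, so $x_i^*\ell_i(x^*)\ge0$, and $x^*$ is stable on (\ref{basic}). We prove the assertions for all stable points at once. The weight vector of $x$ is defined by $w_i=\sqrt{r/M}$ if $a_i(x)$ is the $r$th smallest margin, with ties broken by index.

\smallskip
\emph{Parts (i) and (iv).} For fixed $x$, the vector $Gx$ has covariance $\beta^2(I+xx^T/N)$. Its margins therefore have the joint law of $x_iY_i+\sigma$, where the $Y_i\sim N(h_i,\beta^2)$ and $\sigma\sim N(0,\beta^2/N)$ are independent. Here $M\sigma^2=\eps^2\gamma^2\le\gamma^2$ with $\gamma$ standard normal. For $u\ge1$, let $n_u(x)=|\{i:a_i(x)\le u\}|$. Given $\sigma$, the sum over $x$ factorizes:
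$$\E\sum_{x\ {\rm stable}}2^{n_u(x)}=\E_\sigma\prod_i\E_{Y_i}\sum_{s=\pm1}\ind\{sY_i+\sigma\ge-1\}\,2^{\ind\{sY_i+\sigma\le u\}} .$$
The inner sum equals $1$ when $|Y_i|>u+|\sigma|$, and is at most $4$ otherwise. By (\ref{smallball}),
\begin{equation}\label{first}
\E\sum_{x\ {\rm stable}}2^{n_u(x)}\le\E\exp\Big\{\frac{3M(u+|\sigma|)^2}{16}\Big\}\le e^{3Mu^2/8}\,\E e^{3\gamma^2/8}=2e^{3Mu^2/8}.
\end{equation}
Since $\log2-3/8>1/4$, Markov's inequality shows that $n_u(x)\le Mu^2$ for all stable $x$ and all integers $u\ge1$, except with probability $4e^{-M/4}$.

Suppose that $a_i(x)$ is the $r$th smallest margin of a stable $x$. Let $u$ be the least integer with $u\ge\max\{1,a_i(x)\}$. Then $r\le n_u(x)\le Mu^2$ and $u\le a_i(x)+2$. Hence $a_i(x)\ge w_i-2$, which gives (i).

For (iv), use the weight $e^{-n_-(x)}$ in place of $2^{n_u(x)}$. The inner sum is now at most
$$1-(1-e^{-1})\ind\{Y_i<0\}+\ind\{|Y_i|\le1+|\sigma|\}.$$
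As before, $\E\sum_{x\ {\rm stable}}e^{-n_-(x)}\le2\exp\{M/8-0.63\,\nu N\}$. When $\nu N\ge10M$, the probability that some stable $x$ has $n_-(x)\le\nu N/2$ is therefore at most $2e^{-M}$.

\smallskip
\emph{Parts (ii) and (iii).} Fix $x$, and put $z=x/\sqrt N$ and $\Pi=I-zz^T$. By orthogonal invariance, $\Pi G\Pi$ is independent of $Gx$, while $G-\Pi G\Pi$ is a function of $Gx$. With $G'$ an independent copy of $G$, set
$$\tilde G=\Pi G\Pi+(G'-\Pi G'\Pi),\qquad\Gamma=G-\tilde G .$$
Then $\tilde G$ has the law of $G$ and is independent of $Gx$. Both the stability of $x$ and its weight vector are determined by $Gx$. Condition on $Gx$ and consider the following three bounds.
\begin{enumerate}[(a)]
\item $\|\tilde G\|\le17\beta$. As above, this fails with probability at most $2e^{-3M}$.
\item $|x_{F'}^T\tilde Gx_F|\le12\eps ML^3$ for all integers $L\ge1$ and all $F,F'\in\Fc_L$. Each of these variables is centered Gaussian, with variance at most $2\beta^2|F||F'|/N\le8\eps^2ML^4$. By (\ref{count}), the failure probability is at most $\sum_L2e^{6ML^2-9ML^2}\le4e^{-3M}$.
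\item $\|D_F\tilde GD'\|\le C\eps$ for all $F\in\Fc_{30}$, where $D'$ is either $D_F$ or the projection onto a single coordinate. By (\ref{wsum}) and (\ref{count}), both $D_F$ and $D'$ have squared Frobenius norm at most $1802M$. Lemma \ref{lem:chevet} with $t^2=2(2700+3)M$ and a union bound give failure probability at most $2(N+1)e^{-3M}$.
\end{enumerate}
By (\ref{first}) with $u=1$, the expected number of stable points is at most $2e^M$. Summing over $x$, the probability that (a), (b) or (c) fails for some stable $x$ is at most $2(2N+8)e^{-2M}$.

We now transfer these bounds to $J$. By (\ref{basic}) and (a), $\|\Gamma\|\le34\beta$. Since $\Pi\Gamma\Pi=0$, one has $\Gamma=zz^T\Gamma+\Pi\Gamma zz^T$, and so
$$|a^T\Gamma b|\le34\beta\,\big(|a^Tz|\,\|b\|+\|a\|\,|z^Tb|\big)\qquad\mbox{for all vectors } a,b .$$
For $F,F'\in\Fc_L$ this gives
$$|x_{F'}^T\Gamma x_F|\le68\beta(2ML^2)^{3/2}/\sqrt N\le C\eps ML^3.$$
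The diagonal of $G$ contributes at most $2\eps ML^2$. With (b), we get $|x_{F'}^TJx_F|\le C\eps ML^3$. Given any $F,F'$, the least integer $L\ge1$ for which both lie in $\Fc_L$ satisfies $ML^3\le8(M+\Psi(F)+\Psi(F'))$. This proves (ii).

Similarly, the entries of $z$ are $\pm N^{-1/2}$, so
$$\|D_F\Gamma D'\|\le34\beta\,(\|D_Fz\|+\|D'z\|)\le68\beta\sqrt{1802M/N}\le C\eps .$$
The diagonal of $G$ contributes at most $\eps$. With (c), this proves (iii). The failure probabilities above add up to less than $\exp(-N^{1/4})$ for $N$ large.
\end{proof}

\begin{proof}[Proof of Lemma \ref{lem:confine}]
An update at site $i$ produces the value $-x_i^*$ with probability $p_i(x)=(1+e^{2x_i^*\ell_i(x)})^{-1}$. By (\ref{Tbound}), $p_i(x)\le e^{6-w_i}$ for $i\notin T(x)$. Also $\sum_iw_ie^{-w_i}\le(2/e)\sum_ie^{-w_i/2}\le6M$ by (\ref{wsum}). Hence, for every $x$,
$$\Lc\Psi(x)=-\Psi(x)+\sum_iw_ip_i(x)\le-\Psi(x)+\Psi(T(x))+6e^6M\le-\tfrac34\Psi(x)+2421M .$$
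Since $|c_j^{(i)}-c_j|\le|J_{ij}|$, one has $|\Lc_i\Psi-\Lc\Psi|\le N^{2/3}\sqrt{N/M}$, which is at most $M$ for $N$ large.

Let $\mathcal A$ be $\Lc$ or any $\Lc_i$. Its flip rates are at most one. The choice of $\theta$ ensures that $\theta w_j\le1$ and $\theta\sum_jw_j^2\le M$. Using $e^y\le1+y+y^2$ for $|y|\le1$,
$$\mathcal AU\le\theta U\Big(\mathcal A\Psi+\theta\sum_jw_j^2\Big)\le\theta U\Big(-\frac34\Psi+\frac S4\Big).$$
Where $\Psi\ge S$, the right side is at most $-\lambda U/2$. Where $\Psi<S$, it is at most $\lambda U/4$, and there $U\le e^{-\lambda}$. In both cases,
\begin{equation}\label{lyap}
\mathcal AU\le-\frac\lambda2\,U+\lambda e^{-\lambda}.
\end{equation}
It follows that $\E_xU(X_s)\le e^{-\lambda s/2}U(x)+2e^{-\lambda}$, which proves (i).

For (iii), use $\Psi\le N\sqrt{N/M}$ and take $t_0=2+2N\sqrt{N/M}/S$. Then $\E_xU(X_{t_0})\le3e^{-\lambda}$, while $U>1$ outside $\Omega_2$.

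For (ii), note that $U\le e^\lambda$ on $\Omega_3$ and $U>e^{2\lambda}$ outside $\Omega_4$. By (\ref{lyap}) and optional stopping, the probability that $\tau\le N$ is at most $(e^\lambda+N\lambda e^{-\lambda})e^{-2\lambda}\le2e^{-\lambda}$.
\end{proof}

\begin{proof}[Proof of Lemma \ref{lem:weak}]
Let $F=T(x)\cup T(y)$, and let $d_j$ be the diagonal entries of $D_F$. By (\ref{Tbound}), $\Psi(F)\le(M+4S)/2\le30^3M$, so Lemma \ref{lem:ground}(iii) applies to $F$. Both $D_{jj}(x)$ and $D_{jj}(y)$ are at most $d_j$. From (\ref{Tbound}) and $\sech^2\ell\le\min\{1,4e^{-2|\ell|}\}$,
\begin{equation}\label{vbound}
v_j(y)\le4e^6D_{jj}(y)^2 .
\end{equation}
By the mean value theorem, $A_{ij}(y)=J_{ij}\sech^2\xi$ for some $\xi$ within $2|J_{ij}|$ of $\ell_j(y)$. The function $\log\sech^2$ is $2$-Lipschitz, and $|J_{ij}|\le1/8$ for $N$ large. Therefore
$$|A_{ij}(y)-J_{ij}v_j(y)|\le8J_{ij}^2v_j(y),\qquad|A_{ij}(y)|\le2|J_{ij}|v_j(y).$$

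Split $D(x)A(y)D(y)^{-1}$ accordingly into a main term and a remainder. The main term is $D(x)J\diag(v(y))D(y)^{-1}$. By (\ref{vbound}), it equals $D_FJD_F$ multiplied on the left and right by diagonal matrices of norms at most $1$ and $4e^6$. Its norm is thus at most $4e^6C_1\eps$.

The entries of the remainder are bounded in absolute value by $32e^6K_{ij}$, where $K_{ij}=J_{ij}^2d_id_j$. The matrix $K$ is symmetric and nonnegative, and
$$(Kd)_i=d_i\|D_FJ_i\|^2\le(C_1\eps)^2d_i.$$
The Schur test gives $\|K\|\le(C_1\eps)^2$. This proves the first bound.

For the second, note that $|c_j^{(i)}-c_j|=|A_{ij}|$ and $v_j=4c_j(1-c_j)\le4c_j$. Using (\ref{vbound}) once more,
$$\chi_i(y)\le16\sum_jJ_{ij}^2v_j(y)\le64e^6\|D_FJ_i\|^2\le64e^6(C_1\eps)^2 .$$
Since $\eps\le1$, the lemma follows.
\end{proof}

\section{Conclusion}\label{sec:conclusion}

We have shown that the Gibbs sampler for the SK model mixes in $O(N\log N)$ updates whenever the AT parameter is below an absolute constant. At low temperature this identifies the threshold for optimal mixing with the AT line, up to an additive constant in $(h/\beta)^2$. The positive result uses nothing about the free energy. It rests on the fact that the stable configurations are few enough to be handled one at a time, each at the price of conditioning on a single vector.

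Two questions remain. The first is the window $\alpha_0<\alpha\le1$. We made no attempt to optimize $\alpha_0$, and we do not expect norm bounds such as Lemma \ref{lem:weak} to reach $1$, because they ignore the cancellation produced by the Onsager term. The second is the true mixing time for $\alpha>1$. Theorem \ref{thm:const}(b) gives only order $N^2$ updates, with positive probability along a subsequence. This suffices to locate the threshold for optimal mixing, but it does not exclude polynomial mixing beyond the line.

\appendix

\section{A tail bound}

\begin{lem}\label{lem:chevet}
Let $G$ be as in Section \ref{sec:pflem}, and let $D,D'$ be fixed diagonal matrices of norm at most one. For $t>0$,
$$\PP\Big(\|DGD'\|>\beta\sqrt{2/N}\,\big(\|D\|_F+\|D'\|_F+t\big)\Big)\le2e^{-t^2/2}.$$
\end{lem}

\begin{proof}
In law, $G=\beta(\Xi+\Xi^T)/\sqrt{2N}$, where $\Xi$ has independent standard normal entries. The Chevet--Gordon inequality \cite[Proposition 10.1]{hmt} states that $\E\|D\Xi D'\|\le\|D\|\|D'\|_F+\|D\|_F\|D'\|$. The map $\Xi\mapsto\|D\Xi D'\|$ is $1$-Lipschitz, so it exceeds its mean by $t$ with probability at most $e^{-t^2/2}$. The same holds for $\Xi^T$.
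\end{proof}

\section{Proof of Lemma \ref{lem:calc}}\label{app:calc}

Put $\eta=h/\beta$. For part (i), there is nothing to prove if $\beta^2\le\delta_0$. Otherwise $e^{-\eta^2/2}\le\kappa_0/\sqrt{\delta_0}$, so $\eta$ is as large as we wish when $\kappa_0$ is small. We must show that $p(s)=\PP(|\eta+Z|\le s)$ is at most $\delta_0s^2$ for all $s\ge1/\beta$. There are three cases.
\begin{itemize}
\item If $s\le1/\eta$, then $p(s)\le2s\,e^{1-\eta^2/2}/\sqrt{2\pi}\le3\kappa_0s/\beta\le3\kappa_0s^2$.
\item If $1/\eta\le s\le\eta/2$, then $p(s)\le e^{-\eta^2/8}\le\eta^2e^{-\eta^2/8}s^2$.
\item If $s\ge\eta/2$, then $p(s)\le1\le4s^2/\eta^2$.
\end{itemize}
Each coefficient of $s^2$ is at most $\delta_0$ when $\kappa_0$ is small enough.

For part (ii), note that $\int\sech^2=2$ gives $\E\sech^2(h+\beta\sqrt r\,Z)\le1/(\beta\sqrt r)$. For $\beta\ge3$, the function $\E\tanh^2(h+\beta\sqrt r\,Z)-r$ is therefore positive at $r=1/2$, and it is negative at $r=1$. So $q>1/2$, and then $1-q\le\sqrt2/\beta$. Since $\eta^2\le2\log(\beta/\kappa_0)$, it follows that $(\eta+1/\beta)^2/q\le\eta^2+1$ for $\beta$ large enough. The density of $h+\beta\sqrt q\,Z$ on $[-1,1]$ is then at least $e^{-(\eta^2+1)/2}/(\beta\sqrt{2\pi})$. Consequently,
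$$\alpha\ge\frac{2\sech^4(1)}{\sqrt{2\pi e}}\,\kappa\ge\frac\kappa{12}.$$

\section{Proof of Lemma \ref{lem:cavity}}\label{app:cavity}

Let $\bar\zeta=\langle\zeta\rangle$ and $b=(k(1)-k(Q))/2\ge0$. Let $\bar k(x)$ be the average of $k(R)$ over $x'$ alone. The Gaussian moment generating function gives
$$\E_\zeta\big(\langle e^\zeta\rangle-e^{b+\bar\zeta}\big)^2=\big\langle e^{k(1)+k(R)}\big\rangle-2\big\langle e^{b+k(1)/2+\langle k(R)\rangle/2+\bar k(x)}\big\rangle+e^{2b+2\langle k(R)\rangle}.$$
All three exponents are bounded, and each differs from $k(1)+k(Q)$ by $O(\langle|R-Q|\rangle)$ in mean absolute value. The right side is therefore $O(V^{1/2})$. The same holds with $-\zeta$ in place of $\zeta$. Thus, for either choice of $\psi$,
$$\E_\zeta\big(\langle\psi(\zeta)\rangle-e^b\psi(\bar\zeta)\big)^2=O(V^{1/2}).$$
Both $\langle\psi(\zeta)\rangle$ and $e^b\psi(\bar\zeta)$ are at least $\psi(\bar\zeta)$, the first by convexity. Their logarithms therefore differ by at most $|\langle\psi(\zeta)\rangle-e^b\psi(\bar\zeta)|/\psi(\bar\zeta)$. Since $\E_\zeta\psi(\bar\zeta)^{-2}$ is bounded, the Cauchy--Schwarz inequality completes the proof.

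\begin{thebibliography}{99}\small

\bibitem{ass} M. Aizenman, R. Sims and S. L. Starr. Extended variational principle for the Sherrington--Kirkpatrick spin-glass model. \emph{Phys. Rev. B}, 68, 2003.

\bibitem{ajkpv} N. Anari, V. Jain, F. Koehler, H. T. Pham and T.-D. Vuong. Entropic independence: optimal mixing of down-up random walks. In \emph{STOC}, 2022.

\bibitem{akv} N. Anari, F. Koehler and T.-D. Vuong. Trickle-down in localization schemes and applications. In \emph{STOC}, 2024.

\bibitem{bar} A. S. Bandeira, A. El Alaoui and A. R\"odder. Mixing of Glauber dynamics on high overlap Gibbs measures. Preprint, 2026.

\bibitem{bb} R. Bauerschmidt and T. Bodineau. A very simple proof of the LSI for high temperature spin systems. \emph{J. Funct. Anal.}, 276, 2019.

\bibitem{bolt} E. Bolthausen. An iterative construction of solutions of the TAP equations for the Sherrington--Kirkpatrick model. \emph{Comm. Math. Phys.}, 325, 2014.

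\bibitem{bm} A. J. Bray and M. A. Moore. Metastable states in spin glasses. \emph{J. Phys. C}, 13, 1980.

\bibitem{cel} M. Celentano. Sudakov--Fernique post-AMP, and a new proof of the local convexity of the TAP free energy. \emph{Ann. Probab.}, 52, 2024.

\bibitem{at} J. R. L. de Almeida and D. J. Thouless. Stability of the Sherrington--Kirkpatrick solution of a spin glass model. \emph{J. Phys. A}, 11, 1978.

\bibitem{df} M. Dyer and A. Frieze. Randomly coloring graphs with lower bounds on girth and maximum degree. \emph{Random Structures Algorithms}, 23, 2003.

\bibitem{ams} A. El Alaoui, A. Montanari and M. Sellke. Sampling from the Sherrington--Kirkpatrick Gibbs measure via algorithmic stochastic localization. In \emph{FOCS}, 2022.

\bibitem{ekz} R. Eldan, F. Koehler and O. Zeitouni. A spectral condition for spectral gap: fast mixing in high-temperature Ising models. \emph{Probab. Theory Related Fields}, 182, 2022.

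\bibitem{hmt} N. Halko, P.-G. Martinsson and J. A. Tropp. Finding structure with randomness: probabilistic algorithms for constructing approximate matrix decompositions. \emph{SIAM Rev.}, 53, 2011.

\bibitem{jt} A. Jagannath and I. Tobasco. Some properties of the phase diagram for mixed $p$-spin glasses. \emph{Probab. Theory Related Fields}, 167, 2017.

\bibitem{kstz} S. Kumar, P. Sarkar, K. Tian and Y. Zhu. High-magnetization sampling at low temperatures: Ising models and Bayesian sparse linear regression. arXiv:2609.08873, 2026.

\bibitem{lig} T. M. Liggett. \emph{Interacting Particle Systems}. Springer, 1985.

\bibitem{lop} P. Lopatto. Replica symmetry up to the de Almeida--Thouless line in the Sherrington--Kirkpatrick model. Preprint, 2026.

\bibitem{pp} R. G. Palmer and C. M. Pond. Internal field distributions in model spin glasses. \emph{J. Phys. F}, 9, 1979.

\bibitem{sellke} M. Sellke. Exponentially slow mixing of the low temperature SK model. Preprint, 2025.

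\bibitem{sk} D. Sherrington and S. Kirkpatrick. Solvable model of a spin-glass. \emph{Phys. Rev. Lett.}, 35, 1975.

\bibitem{tal} M. Talagrand. \emph{Mean Field Models for Spin Glasses, Volume I}. Springer, 2011.

\bibitem{te} F. Tanaka and S. F. Edwards. Analytic theory of the ground state properties of a spin glass. I. Ising spin glass. \emph{J. Phys. F}, 10, 1980.

\bibitem{ton} F. L. Toninelli. About the Almeida--Thouless transition line in the Sherrington--Kirkpatrick mean-field spin glass model. \emph{Europhys. Lett.}, 60, 2002.

\bibitem{wang} S. Wang. Optimal mixing of Glauber dynamics for the Sherrington--Kirkpatrick model at $\beta<1/2$. Preprint, 2026.

\end{thebibliography}

\end{document}
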